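# Sharp rates of stationarity for an entropy-like proximal algorithm in smooth quasi-convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Pan proved that the entropy-like scheme $x^k\in\operatorname{argmin}\{f(x)+\mu_kd(x,x^{k-1})\}$ converges for differentiable quasi-convex problems on the nonnegative orthant with a nonempty bounded solution set. We determine how fast it reaches stationarity. Suppose that $f$ is quasi-convex, attains its minimum, and has a locally $\nu$-Hölder gradient on the closed orthant. Then the best KKT residual among $N$ iterates is $O(\sigma_N^{-\nu/(1+\nu)})$ as $\sigma_N=\sum_{k\le N}1/\mu_k\to\infty$, and the dimension does not enter the bound. The exponent is optimal for each $\nu\in(0,1]$. For $\nu=1$ and constant parameters, the bound on dual infeasibility is asymptotically exact, including its constant. Without quasi-convexity, the residual can stay above $c/\ln^2(k+1)$, even when the gradient is Lipschitz and the iterates converge. The upper bounds rest on cocoercivity-type inequalities for quasi-convex functions that remain valid near the boundary.

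**Key words.** Proximal algorithm, entropy-like distance, quasi-convex, KKT residual, worst-case rate.

## 1 Introduction

The proximal point algorithm [14] regularizes an objective function by the squared distance to the previous iterate. For the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\ge 0, \tag{1}$$

one can use instead a $\varphi$-divergence, which also keeps the iterates positive [11, 17]. The kernel $\varphi(t)=t-1-\ln t$ gives Eggermont's scheme [10]:

$$x^0>0,\qquad x^k\in\operatorname*{argmin}_{x>0}\{f(x)+\mu_kd(x,x^{k-1})\}, \tag{2}$$

where $\mu_k>0$ and

$$d(x,y)=\sum_{i=1}^ny_i\varphi(x_i/y_i)=\sum_{i=1}^n\big[y_i\ln(y_i/x_i)+x_i-y_i\big]. \tag{3}$$

Put $\lambda_k=1/\mu_k$ and $\sigma_N=\sum_{k=1}^N\lambda_k$. For a solvable convex problem, the error in the objective value is $O(1/\sigma_N)$ [17].

Chen and Pan [8, Proposition 3.3] treated differentiable quasi-convex $f$ with a nonempty bounded solution set. They proved that the iterates converge. The limit is stationary if $\nabla f$ is continuous and $\mu_k$ stays between positive constants, and it is optimal if $\mu_k\to0$. Cunha, da Cruz Neto and Oliveira [9] obtained such conclusions without bounded level sets. Related theorems cover Bregman distances [15], and inexact steps with locally Lipschitz objectives [13]. For Bregman methods, Chen, Fan and So [6] recently proved convergence to stationary points under a scaled Kurdyka–Łojasiewicz property. To our knowledge, no worst-case bound was available for the number of steps that (2) needs to reach an approximate KKT point of a quasi-convex problem.

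The KKT conditions of (1) say that the two residuals

$$r_d(x)=\|\nabla f(x)_-\|,\qquad r_c(x)=\sum_{i=1}^nx_i|(\nabla f(x))_i| \tag{4}$$

vanish. The usual descent argument controls the complementarity residual $r_c$. It misses the dual residual $r_d$, because a tiny coordinate hardly moves even when its partial derivative is negative. Chen, Li and So [7] showed that this effect can trap Bregman methods near nonstationary boundary points for arbitrarily many steps.

In this paper, we show that quasi-convexity limits the total time spent in this way. If $x^*$ solves (1), $f$ is quasi-convex, and $\nabla f$ is $\nu$-Hölder with constant $L$ on an explicit compact set, then

$$\sum_{k\ge1}\lambda_k\,r_d(x^k)^{1+1/\nu}\le C_\nu L^{1/\nu}d(x^0,x^*),\qquad C_1=1, \tag{5}$$

for all positive parameters (Proposition 3.2). Neither the exponent nor $C_1$ can be improved, and no polynomial rate survives without quasi-convexity (Propositions 4.1 and 4.2). For continuously differentiable quasi-convex $f$ with a minimizer, we also quantify both parts of the theorem of [8]. Its parameter conditions relax to $\sum_k\lambda_k=\infty$ and $\inf_k\mu_k=0$, which cannot be weakened (Proposition 3.4 and Examples A and B).

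For convex $f$ and $\nu=1$, (5) follows from cocoercivity of the gradient [4] and the Fejér inequality of [17]. For unconstrained quasi-convex $f$, one can replace cocoercivity by inscribing a ball in a level set, as in the analysis of subgradient methods [12]. On the orthant, the boundary cuts off that ball in exactly the directions needed for $r_d$. Lemmas 2.4 and 2.5 overcome this difficulty and are the main new tools.

Throughout, $\mathbb R^n_+$ is the nonnegative orthant, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_1$ is the $\ell_1$ norm. We write $v_\pm=\max\{\pm v,0\}$ componentwise. The convention $0\ln0=0$ extends $d(x,y)$ to $y\ge0$.

## 2 Preliminaries

This section collects the facts on quasi-convex functions and on $d$ that are needed later.

**Definition 2.1** *A function $f$ is quasi-convex on a convex set $\Omega$ if $f(z)\le\max\{f(x),f(y)\}$ for all $x,y\in\Omega$ and $z\in[x,y]$. Its gradient is $\nu$-Hölder on $\Omega$ with constant $L>0$ if $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu$ for all $x,y\in\Omega$.*

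Differentiating along a segment gives the following standard fact.

**Lemma 2.2** *If $f$ is differentiable and quasi-convex on $\Omega$, and $x,z\in\Omega$ satisfy $f(z)\le f(x)$, then $\langle\nabla f(x),x-z\rangle\ge0$.*

**Property 2.3** *For $x>0$ and $z\ge0$,*

(a) $\displaystyle d(x,z)\ge\sum_i\frac{(x_i-z_i)^2}{2\max\{x_i,z_i\}}\ge\frac{\|x-z\|_1^2}{2(\|x\|_1+\|z\|_1)}$;

(b) $\|x\|_1\le2d(x,z)+2\|z\|_1$.

**Proof.** Integrating $\varphi'(t)=(t-1)/t$ gives $\varphi(t)\ge(t-1)^2/(2\max\{1,t\})$. This and the Cauchy–Schwarz inequality prove (a). Part (b) follows from $0\le d(x/2,z)=d(x,z)+\|z\|_1\ln2-\|x\|_1/2$. □

We now prove the two key inequalities. The first proof starts from a one-sided form of the classical second-order condition for quasi-convexity [1].

**Lemma 2.4** *Let $f$ be quasi-convex with an $L$-Lipschitz gradient on a convex set $\Omega$, and let $x^*$ minimize $f$ on $\Omega$. Then every $x\in\operatorname{int}\Omega$ satisfies*

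$$\operatorname{dist}\big(\nabla f(x),\,\mathbb R_+\nabla f(x^*)\big)^2\le L\,\langle\nabla f(x),x-x^*\rangle. \tag{6}$$

**Proof.** Let $w$ be $\nabla f(x)$ minus its projection onto the ray $\mathbb R_+\nabla f(x^*)$. Then $\langle\nabla f(x),w\rangle=\|w\|^2$ and $\langle\nabla f(x^*),w\rangle\le0$. By Lemma 2.2, we may assume $w\ne0$. Choose $\tau>0$ with $x-\tau w\in\Omega$. On the triangle $T=\{s,t\ge0,\ s+t\le1\}$, define

$$F(s,t)=f(x+s(x^*-x)-t\tau w),\qquad p(s)=-\partial_sF(s,0),\qquad a(s)=-\partial_tF(s,0).$$

The function $F$ is quasi-convex and is minimal at $(1,0)$. The functions $p,a$ are Lipschitz, and $p\ge0$ by Lemma 2.2. With $M=L\tau^2\|w\|^2$,

$$|F(s,t)-F(s,0)+a(s)t|\le Mt^2/2\quad\text{on }T. \tag{7}$$

Since $a(0)=\tau\|w\|^2>0\ge a(1)$, the function $a$ has a first zero $s_1\in(0,1]$. The quotient $\rho=p/a^2$ is locally Lipschitz on $[0,s_1)$, and (6) is the assertion $M\rho(0)\ge1$.

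We first claim that

$$\rho'\le M\rho^2\quad\text{almost everywhere on }(0,s_1). \tag{8}$$

Take $s\in(0,s_1)$ at which $p$ and $a$ are differentiable, and omit this argument. If $p=0$, then $p'=0$ and (8) holds. Otherwise, let $h>0$ be small and $0\le t<ph/a$. Then $(s-h,t)\in T$, and the derivative of $F$ at $(s,0)$ in the direction $(-h,t)$ is $ph-at>0$. Lemma 2.2 gives $F(s-h,t)>F(s,0)$. Letting $t\uparrow ph/a$ and using (7), we obtain

$$\begin{aligned}
0&\le\int_{s-h}^sp(u)\,du-a(s-h)\frac{ph}{a}+\frac{Mp^2h^2}{2a^2}\\
&=\frac{h^2}{2}\Big(-p'+\frac{2pa'}{a}+\frac{Mp^2}{a^2}\Big)+o(h^2)
=\frac{a^2h^2}{2}(M\rho^2-\rho')+o(h^2).
\end{aligned}$$

This proves (8).

Now suppose $M\rho(0)<1$. By (8), $(1/(\rho+\eta))'\ge-M$ almost everywhere for each $\eta>0$. Integrating and letting $\eta\downarrow0$ gives

$$\rho\le\bar\rho:=\frac{\rho(0)}{1-M\rho(0)}\quad\text{on }[0,s_1).$$

There are points $s<s_1$ arbitrarily close to $s_1$ with $a(s)=\max_{[s,s_1]}a$. For such a point, put $t=(\bar\rho+1)(s_1-s)a(s)$. If $s$ is close enough to $s_1$, then $t\le s_1-s$, so $(s,t)\in T$.

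The segment from $(s,t)$ to $(1,0)$ contains a point $(s_1,t')$ with $t'\le t$. Quasi-convexity gives $F(s_1,t')\le F(s,t)$. Applying (7) to both sides and using $a(s_1)=0$, we find

$$a(s)t-Mt^2\le\int_s^{s_1}p(u)\,du\le\bar\rho\,(s_1-s)a(s)^2.$$

This reduces to $1\le M(\bar\rho+1)^2(s_1-s)$, which fails for $s$ close to $s_1$. □

For Hölder gradients, we replace (8) by a discrete monotonicity argument.

**Lemma 2.5** *For each $\nu\in(0,1)$ there is a constant $C_\nu$ with the following property. Let $f$ be quasi-convex and continuously differentiable on $\mathbb R^n_+$, let $x^*$ solve (1), and let $x>0$. If $\nabla f$ is $\nu$-Hölder with constant $L$ on $\{z\ge0:\|z-x^*\|\le2\|x-x^*\|\}$, then*

$$r_d(x)^{1+1/\nu}\le C_\nu L^{1/\nu}\langle\nabla f(x),x-x^*\rangle. \tag{9}$$

**Proof.** We may assume $L=1$ and $r_d(x)>0$. Put $q=1/\nu>1$ and $p=\langle\nabla f(x),x-x^*\rangle$. In this proof, $C$ denotes constants depending only on $\nu$.

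Since $x$ is not a minimizer, the point $z=(1-\eta)x^*+\eta(x+\eta\nabla f(x))$ is feasible and satisfies $f(z)<f(x)$ for small $\eta>0$. Lemma 2.2 gives $(1-\eta)p\ge\eta^2\|\nabla f(x)\|^2$, so $p>0$.

Let $v=\nabla f(x)_-/r_d(x)$. For $s\in[0,1]$ and $t\ge0$, set

$$F(s,t)=f(x+s(x^*-x)+tv),\qquad a(s)=-\partial_tF(s,0),\qquad\gamma(s)=F(0,0)-F(s,0).$$

Then $a(0)=r_d(x)$, and $\gamma$ is nondecreasing with $\gamma'(0)=p$. Because $\nabla f(x^*)\ge0$ and $v\ge0$, we have $a(s)\le\|x-x^*\|^\nu$. Moreover,

$$|F(s,t)-F(s,0)+a(s)t|\le t^{1+\nu}\quad\text{for }t\le\|x-x^*\|. \tag{10}$$

For integers $j\le0$, choose $s_j$ with $\gamma(s_j)=q^j\gamma(1)$ and $s_0=1$. These points increase with $j$, and $s_j\to0$ as $j\to-\infty$. For $j\le-1$, put

$$\ell_j=s_{j+1}-s_j,\qquad\Delta_j=\gamma(s_{j+1})-\gamma(s_j),\qquad a_j=a(s_j),\qquad\rho_j=\frac{\Delta_j}{\ell_ja_j^{1+q}},$$

where $\rho_j$ is defined when $a_j>0$. Note that $\ell_j\le1$ and $\Delta_j=q\Delta_{j-1}$.

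Suppose that $a_{j-1}>0$ and that $\rho_{j-1}$ is small in terms of $\nu$. Then $\theta:=(\ell_{j-1}\rho_{j-1})^\nu=\Delta_{j-1}^\nu/a_{j-1}^{1+\nu}$ is small. The intermediate value theorem on $[0,\,2(1+q)\Delta_{j-1}/a_{j-1}]$ gives $t>0$ with

$$t(a_{j-1}-t^\nu)=(1+q)\Delta_{j-1},\qquad t^\nu\le C\theta a_{j-1}\le a_{j-1}/2.$$

In particular, (10) applies to $t$, and

$$F(s_{j-1},t)\le F(s_{j-1},0)-(1+q)\Delta_{j-1}. \tag{11}$$

If $j\le-1$, the right side of (11) equals $F(s_{j+1},0)$. By quasi-convexity, $F(s_j,t')\le F(s_{j+1},0)$ for $t'=t\ell_j/(\ell_{j-1}+\ell_j)$. Thus (10) gives $q\Delta_{j-1}\le t'(a_j+t^\nu)$. With $Z=q\ell_{j-1}/\ell_j$, this reads

$$a_j+t^\nu\ge\frac{q+Z}{q+1}\,(a_{j-1}-t^\nu).$$

The fraction exceeds $1/2$. Consequently $a_j>0$ and

$$\frac{\rho_j}{\rho_{j-1}}=Z\Big(\frac{a_{j-1}}{a_j}\Big)^{1+q}\le e^{C\theta}W(Z),\qquad W(Z):=Z\Big(\frac{q+1}{q+Z}\Big)^{1+q}.$$

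The function $W$ increases on $(0,1]$, decreases strictly on $[1,\infty)$, and has $W(1)=1$. Define $\kappa>0$ by $W(\sqrt q)=e^{-2\kappa}$, and put $\Psi_j=\rho_j\exp(-\kappa\ell_j^\nu)$.

Case (1): If $Z\ge\sqrt q$, then $\ln(\Psi_j/\Psi_{j-1})\le C\theta-\kappa$.

Case (2): If $Z<\sqrt q$, then $\ell_j>\sqrt q\,\ell_{j-1}$, and so

$$\ln(\Psi_j/\Psi_{j-1})\le\ell_{j-1}^\nu\big[C\rho_{j-1}^\nu-\kappa(q^{\nu/2}-1)\big].$$

Both bounds are negative for small $\rho_{j-1}$, and $\rho_{j-1}\le e^\kappa\Psi_{j-1}$. Hence there is $\bar\rho>0$, depending only on $\nu$, with the following property. If $a_{j-1}>0$ and $\Psi_{j-1}<\bar\rho$, then (11) holds for some $t>0$; if also $j\le-1$, then $a_j>0$ and $\Psi_j\le\Psi_{j-1}$.

As $j\to-\infty$, we have $a_j\to r_d(x)$ and $\Psi_j\to p/r_d(x)^{1+q}$. If the latter limit were below $\bar\rho$, induction would give (11) for $j=0$. That would imply $F(s_{-1},t)<f(x^*)$, a contradiction. Therefore (9) holds with $C_\nu=1/\bar\rho$. □

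The following extension theorems are used only in Section 4. Part (b) is the Whitney–Glaeser theorem.

**Lemma 2.6** [3] *Let $x^k\in\mathbb R^n$ be distinct points, let $g^k\in\mathbb R^n$ and $f_k\in\mathbb R$, and put $E_{jk}=f_j-f_k-\langle g^k,x^j-x^k\rangle$. Let $M>0$.*

(a) *If $\nu\in(0,1]$ and $\|g^j-g^k\|^{1+1/\nu}\le ME_{jk}$ for all $j,k$, then some convex $F:\mathbb R^n\to\mathbb R$ with a $\nu$-Hölder gradient satisfies $F(x^k)=f_k$ and $\nabla F(x^k)=g^k$ for all $k$.*

(b) *If $\|g^j-g^k\|\le M\|x^j-x^k\|$ and $|E_{jk}|\le M\|x^j-x^k\|^2$ for all $j,k$, then the same data are interpolated by a function with a $CM$-Lipschitz gradient, where $C$ depends only on $n$.*

## 3 Main results

We now analyze the algorithm (2)–(3) under the following assumptions.

**(A1)** Problem (1) has a solution $x^*$.

**(A2)** $f$ is quasi-convex and continuously differentiable on $\mathbb R^n_+$.

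The solution set may be unbounded. Write $f^*=f(x^*)$ and

$$D=d(x^0,x^*),\qquad R=2D+3\|x^*\|_1,\qquad\Omega=\{z\ge0:\|z-x^*\|\le2R+1\}.$$

Parts (a) and (b) of the next lemma are known [8, 9], and part (c) is the usual descent estimate. We include the proofs to keep track of the constants.

**Lemma 3.1** *Under (A1) and (A2), the sequence $\{x^k\}$ is well-defined, $\{f(x^k)\}$ is nonincreasing, and*

(a) *$\lambda_k\langle\nabla f(x^k),x^k-z\rangle\le d(x^{k-1},z)-d(x^k,z)$ for every $z\ge0$;*

(b) *$\|x^k\|_1+\|x^*\|_1\le R$ for all $k$, and $\{x^k\}$ converges;*

(c) $\sum_{k\ge1}\lambda_kr_c(x^k)^2\le4R(f(x^0)-f^*)$.

**Proof.** Each subproblem has a minimizer, since $f$ is continuous and bounded below, and $d(\cdot,x^{k-1})$ tends to infinity at the boundary and at infinity. Comparison with $x^{k-1}$ and the first-order condition give

$$\mu_kd(x^k,x^{k-1})\le f(x^{k-1})-f(x^k), \tag{12}$$

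$$x_i^{k-1}=x_i^k(1+\lambda_kg_i^k),\qquad g^k:=\nabla f(x^k). \tag{13}$$

(a) By (13), the right side equals $\sum_i[\lambda_kg_i^kx_i^k-z_i\ln(1+\lambda_kg_i^k)]$. Now use $\ln(1+t)\le t$.

(b) By (a) and Lemma 2.2, $d(x^k,z)$ is nonincreasing whenever $f(z)\le\inf_kf(x^k)$. Taking $z=x^*$ and using Property 2.3 (b) gives the bound. Next, take $z$ to be an accumulation point. Then $d(x^k,z)\to0$ along a subsequence, and hence along the whole sequence. Property 2.3 (a) gives $x^k\to z$.

(c) By (13), $\|x^k-x^{k-1}\|_1=\lambda_kr_c(x^k)$. Property 2.3 (a) therefore gives $\mu_kd(x^k,x^{k-1})\ge\lambda_kr_c(x^k)^2/(4R)$. Sum (12) over $k$. □

The main result uses one more assumption. Since $\Omega$ is compact, it holds with $\nu=1$ for every twice continuously differentiable function on $\mathbb R^n_+$.

**(A3)** $\nabla f$ is $\nu$-Hölder on $\Omega$ with constant $L$, where $0<\nu\le1$.

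**Proposition 3.2** *Let $\{x^k\}$ be generated by (2)–(3) with arbitrary positive parameters, and assume (A1)–(A3).*

(a) *With $C_1=1$, and with $C_\nu$ from Lemma 2.5 for $\nu<1$,*

$$\sum_{k\ge1}\lambda_kr_d(x^k)^{1+1/\nu}\le C_\nu L^{1/\nu}D,\qquad
\min_{1\le k\le N}r_d(x^k)\le\Big(\frac{C_\nu L^{1/\nu}D}{\sigma_N}\Big)^{\nu/(1+\nu)}.$$

(b) *If $\nu=1$, then*

$$\sum_{k\ge1}\lambda_k\operatorname{dist}\big(\nabla f(x^k),\,\mathbb R_+\nabla f(x^*)\big)^2\le LD.$$

(c) *For $\varepsilon>0$, the set $K_\varepsilon=\{k\ge1:\max\{r_d(x^k),r_c(x^k)\}>\varepsilon\}$ satisfies*

$$\sum_{k\in K_\varepsilon}\lambda_k\le\frac{C_\nu L^{1/\nu}D}{\varepsilon^{1+1/\nu}}+\frac{4R(f(x^0)-f^*)}{\varepsilon^2}.$$

*In particular, $\min_{1\le k\le N}\max\{r_d(x^k),r_c(x^k)\}=O(\sigma_N^{-\nu/(1+\nu)})$ if $\sigma_N\to\infty$.*

**Proof.** Summing Lemma 3.1 (a) with $z=x^*$ gives

$$\sum_{k\ge1}\lambda_k\langle\nabla f(x^k),x^k-x^*\rangle\le D. \tag{14}$$

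By Lemma 3.1 (b), $\|x^k-x^*\|\le R$. Thus $x^k\in\operatorname{int}\Omega$, and $\Omega$ contains the set required in Lemma 2.5.

For $\nu=1$, inequalities (6) and (14) prove (b). Since $\nabla f(x^*)\ge0$, the ray in (b) lies in $\mathbb R^n_+$. The distance in (b) is therefore at least $r_d(x^k)$, which gives the first estimate in (a). For $\nu<1$, that estimate follows from (9) and (14). The bound on the minimum is an immediate consequence.

Finally, sum separately over the indices with $r_d(x^k)>\varepsilon$ and those with $r_c(x^k)>\varepsilon$. Part (a) and Lemma 3.1 (c) give the estimate in (c). Once $\sigma_N$ exceeds its right side, some $k\le N$ lies outside $K_\varepsilon$. □

For example, if $\nu=1$ and $\mu_k\le\bar\mu$, at most $\bar\mu LD/\varepsilon^2$ iterates of the entire sequence have $r_d(x^k)>\varepsilon$.

**Remark 3.3** Suppose that the Hölder condition holds on all of $\mathbb R^n_+$. Parts (a) and (b) then use the algorithm only through positivity of the iterates and (14). They therefore extend to every interior scheme on the orthant with an induced proximal distance [2], with $D$ replaced by that distance from $x^*$ to $x^0$.

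They also cover the approximate steps used in [8, Section 4]. Suppose that $x^k>0$ and $\|\nabla f(x^k)+\mu_k\nabla_xd(x^k,x^{k-1})\|\le\tau_k$. The proof of Lemma 3.1 (a) acquires the error term $\lambda_k\tau_k\|x^k-z\|$. Thus (a) and (b) hold for $k\le N$ with $D$ replaced by $D+\sum_{k\le N}\lambda_k\tau_k\|x^k-x^*\|$. In particular, the nonconvex subproblems need not be solved globally.

Both parts of [8, Proposition 3.3] can also be quantified without (A3).

**Proposition 3.4** *Assume (A1) and (A2), and let $\bar x$ be the limit of the sequence generated by (2)–(3).*

(a) *Given $\varepsilon>0$, choose $\tau\in(0,1]$ such that $\|\nabla f(x)-\nabla f(y)\|\le\varepsilon$ whenever $x,y\in\Omega$ and $\|x-y\|\le\tau$. Then*

$$\sum_{k\ge1:\ \min_i(\nabla f(x^k))_i\le-\varepsilon}\lambda_k\le\frac{n}{\varepsilon\tau}\max_{z\in\Omega}d(x^0,z).$$

*If $\sum_k\lambda_k=\infty$, then $\bar x$ is a KKT point.*

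(b) *Let $G=\max_\Omega\|\nabla f\|$, and suppose that $\mu:=\min_{k\le N}\mu_k\le1$. Then*

$$f(x^N)-f^*\le R\mu\,\big(\ln(1/\mu)+1+G\big).$$

*If $\inf_k\mu_k=0$, then $\bar x$ solves (1).*

**Proof.** (a) Fix $i$ and an index $m$ with $(\nabla f(x^m))_i\le-\varepsilon$. Let $z=x^m+\tau e_i$, where $e_i$ is the $i$th unit vector. Then $z\in\Omega$ and $f(z)\le f(x^m)$. For $k\le m$, apply Lemma 2.2 to both $z$ and $x^m$ to obtain

$$\langle\nabla f(x^k),x^k-z\rangle\ge\max\{0,-\tau(\nabla f(x^k))_i\}.$$

By Lemma 3.1 (a), the sum of $\lambda_k$ over $k\le m$ with $(\nabla f(x^k))_i\le-\varepsilon$ is at most $d(x^0,z)/(\varepsilon\tau)$. Take the supremum over $m$ and sum over $i$.

Suppose that $\sum_k\lambda_k=\infty$. This estimate and Lemma 3.1 (c) show that, for each $\varepsilon>0$, infinitely many $k$ satisfy both $\min_i(\nabla f(x^k))_i>-\varepsilon$ and $r_c(x^k)\le\varepsilon$. By continuity, $\bar x$ is a KKT point.

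(b) Choose $k\le N$ with $\mu_k=\mu$, and put $z=(1-\mu)x^*+\mu x^{k-1}>0$. Then $f(z)\le f^*+GR\mu$. Since $z\ge\mu x^{k-1}$, we also have $d(z,x^{k-1})\le R\ln(1/\mu)+R$. The estimate follows from $f(x^N)\le f(x^k)\le f(z)+\mu d(z,x^{k-1})$. Letting $N\to\infty$ proves the last assertion. □

## 4 Worst-case examples

This section shows in what sense the preceding results are best possible. We start with the constant for Lipschitz gradients.

**Proposition 4.1** *Fix $L,D,\mu>0$, and let $\mu_k=\mu$ for all $k$. Over all problems and starting points satisfying (A1)–(A3) with $\nu=1$ and these $L,D$,*

$$\sup\ \min_{1\le k\le N}r_d(x^k)=(1+o(1))\sqrt{LD\mu/N}\qquad(N\to\infty).$$

**Proof.** Proposition 3.2 gives the upper bound. For the lower bound, fix $\theta\in(0,1)$ and put $\varepsilon=\theta\sqrt{LD\mu/N}$. Take $n=1$, $x^*=\varepsilon/L$ and $f(x)=L(x-x^*)^2/2$. Choose $x^0\in(0,x^*)$ with $d(x^0,x^*)=D$. Then $\ln(x^*/x^0)\ge LD/\varepsilon$.

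Since $f'\ge-\varepsilon$ on $\mathbb R_+$, (13) gives $x^k\le x^{k-1}/(1-\varepsilon/\mu)$ for large $N$. Hence

$$\max_{k\le N}\ln\frac{x^k}{x^*}\le-\frac{LD}{\varepsilon}+\frac{N\varepsilon}{\mu-\varepsilon}
=-\frac{LD}{\varepsilon}\Big(1-\frac{\theta^2\mu}{\mu-\varepsilon}\Big)\longrightarrow-\infty.$$

Thus $r_d(x^k)=(1-o(1))\varepsilon$ uniformly for $k\le N$. Finally, let $\theta\uparrow1$. □

That example uses the trapping effect of [7], and its starting point depends on $N$. Each of the next two examples has one fixed objective and one fixed starting point. We prescribe the iterates and then interpolate, following a technique used in [5, 16].

**Proposition 4.2** *Let $n=4$ and $\mu_k=1$. In each case below, there are $x^0>0$, $c>0$, and a function $f$ with compact level sets in $\mathbb R^4_+$, such that the sequence (2) is uniquely determined, converges, and satisfies the stated bound for all $k\ge1$.*

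(a) *For any given $\nu\in(0,1]$, $f$ is convex, $\nabla f$ is $\nu$-Hölder, and*

$$r_d(x^k)\ge c\,k^{-\nu/(1+\nu)}/\ln^2(k+1).$$

(b) *$\nabla f$ is Lipschitz, $f$ is not quasi-convex on $\mathbb R^4_+$, and $r_d(x^k)\ge c/\ln^2(k+1)$.*

**Proof.** Fix $\alpha\in[0,1/2]$, $\theta\in(0,1]$ and an integer $k_0\ge100$. We number the iterates from $k_0$; relabeling them at the end changes only $c$. Define

$$\gamma_k=\frac1{k\ln^2k},\qquad b_k=\frac{\theta}{k^\alpha\ln^2k},\qquad
s_i^k=b_k\Big[1+4\cos\Big(16\ln k+\frac{2\pi i}{3}\Big)\Big]\quad(i=1,2,3),$$

and put $g^k=(s^k,-\gamma_k)$. All components of $g^k$ have absolute value below $1/4$. One of the three cosines is at most $-1/2$, so

$$\|g^k_-\|\ge b_k. \tag{15}$$

For a small $\delta>0$, define $x^k=(\xi^k,u_k)\in\mathbb R^3\times\mathbb R$ by

$$x^{k_0}=(\delta,\delta,\delta,1),\qquad x_i^k=x_i^{k-1}/(1+g_i^k). \tag{16}$$

Since $\sum_{k>100}\gamma_k\le1/\ln100$, the sequence $u_k$ increases within $[1,2]$. Also, $u_k-u_{k-1}=\gamma_ku_k\ge\gamma_k$.

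We next show that $\xi^k$ decays rapidly. Let $b(t)=\theta t^{-\alpha}/\ln^2t$. The function $tb(t)$ increases for $t\ge100$, so integration by parts gives, for every $\beta$,

$$\Big|\int_{k_0}^kb(t)\cos(16\ln t+\beta)\,dt\Big|\le\frac{kb_k}{8}.$$

The corresponding sum differs from this integral by $O(1)$, because the integrand has an integrable derivative. As $b$ decreases, we obtain $\sum_{l=k_0+1}^ks_i^l\ge kb_k/2-O(1)$. Moreover, $\sum_{l=k_0+1}^k(s_i^l)^2=o(kb_k)$. Using $\ln(1+s)\ge s-s^2$ for $|s|\le1/4$ in (16), we conclude that

$$\|\xi^k\|\le\delta A k^{-4}, \tag{17}$$

where $A$ is independent of $k$ and $\delta$. Thus $\{x^k\}$ converges, and it lies in $(0,2]^4$ if $\delta$ is small.

Now put $\bar\gamma_k=(\gamma_{k-1}+\gamma_k)/2$, $f_{k_0}=0$ and $f_k=f_{k-1}-\bar\gamma_k(u_k-u_{k-1})$. For $j\ne k$, write $m=\min\{j,k\}$ and $h=\min\{1,|j-k|/m\}$. In the notation of Lemma 2.6,

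$$E_{jk}=B_{jk}-\langle s^k,\xi^j-\xi^k\rangle,\qquad
B_{jk}:=\sum_{l=m+1}^{\max\{j,k\}}|\bar\gamma_l-\gamma_k|(u_l-u_{l-1}).$$

Below, $c$ and $C$ denote positive constants independent of $j,k,\theta,k_0,\delta$. For $m<l\le2m$, the number $\gamma_l$ is comparable to $\gamma_m$, and $\gamma_{l-1}-\gamma_l$ is comparable to $\gamma_m/m$. Summing over $m<l\le m+hm$ gives

$$c\,h^2m\gamma_m^2\le B_{jk}\le|\gamma_j-\gamma_k|\,|u_j-u_k|,\qquad|u_j-u_k|\ge c\,hm\gamma_m. \tag{18}$$

The mean value theorem when $h<1$, and the triangle inequality when $h=1$, give

$$|\gamma_j-\gamma_k|\le Ch\gamma_m,\qquad\|s^j-s^k\|\le Chb_m. \tag{19}$$

Since $h\ge1/m$, (18) implies $B_{jk}\ge cm^{-4}$. By (17), once $\alpha,\theta,k_0$ are fixed, we can choose $\delta$ so small that

$$B_{jk}/2\le E_{jk}\le2B_{jk}\quad\text{for all }j\ne k. \tag{20}$$

(a) Take $\alpha=\nu/(1+\nu)$, $\theta=1$ and $k_0=100$. Then $\gamma_m\le b_m$ and $b_m^{1+1/\nu}\le m\gamma_m^2$. By (18)–(20),

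$$\|g^j-g^k\|^{1+1/\nu}\le Ch^2m\gamma_m^2\le CE_{jk}.$$

Lemma 2.6 (a) provides a convex interpolant $F$. Its gradient vanishes at $\lim x^k$, so $F$ is bounded below. Set $f(x)=F(x)+\sum_i(x_i-2)_+^{1+\nu}$. This function has the required regularity and level sets, and $\nabla f(x^k)=g^k$. Each subproblem is strictly convex, and (16) is its optimality condition. The bound follows from (15).

(b) Take $\alpha=0$, so that $b_m=\theta m\gamma_m$. By (18)–(20), Lemma 2.6 (b) applies with $M=C(\theta+1/k_0)$. Choose $\theta$ small and $k_0$ large, so that the interpolant $F$ has a $\frac1{10}$-Lipschitz gradient. Then $f(x)=F(x)+\sum_i(x_i-2)_+^2$ has a Lipschitz gradient and compact level sets in the orthant, and $\nabla f(x^k)=g^k$.

It remains to check global minimality. Let $\Phi(x)=f(x)+d(x,x^{k-1})$. By (16),

$$\begin{aligned}
\Phi(x)-\Phi(x^k)&=f(x)-f(x^k)-\langle g^k,x-x^k\rangle+\sum_ix_i^{k-1}\varphi(x_i/x_i^k)\\
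&\ge\sum_i\Big[(x_i-2)_+^2+x_i^{k-1}\varphi(x_i/x_i^k)-\tfrac1{20}(x_i-x_i^k)^2\Big].
\end{aligned}$$

If $x_i>4$, the first term in the bracket is at least $(x_i-x_i^k)^2/4$. If $x_i\le4$, the second is at least $(x_i-x_i^k)^2/16$, by $x_i^{k-1}\ge x_i^k/2$ and Property 2.3 (a). Hence $x^k$ is the unique minimizer of $\Phi$. The bound again follows from (15), and Proposition 3.2 shows that $f$ is not quasi-convex on the orthant. □

Three one-dimensional examples complete the picture.

**Example A.** For $f(x)=x$, (13) gives $x^k=x^0/\prod_{j\le k}(1+\lambda_j)$. The limit is a KKT point only if $\sum_k\lambda_k=\infty$. The parameter condition in Proposition 3.4 (a) therefore cannot be weakened.

**Example B.** Fix a nondecreasing $C^2$ function $h$ with $h(0)=0$ and $h=1$ on $[1,\infty)$. For small $\mu>0$, put $\gamma=\frac\mu4\ln\frac1\mu$, $f(x)=\gamma h(x/\sqrt\gamma)$ and $x^0=1$. With $x^*=0$, we have $D=1$, and $G$ and the Lipschitz constant of $f'$ are bounded independently of $\mu$.

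For small $\mu$, $\mu\varphi(\sqrt\gamma)>\gamma$. Thus $x^k=1$ as long as all parameters used are at least $\mu$, and the objective error remains $\gamma$. The order $\mu\ln(1/\mu)$ and the condition $\inf_k\mu_k=0$ in Proposition 3.4 (b) are therefore optimal.

**Example C.** Let $f$ be $C^2$, with $f'<0$ on $(1,2)$, $f'=0$ elsewhere, and $|f''|\le1/8$. Take $\mu_k=1$ and $x^0=1+\eta$, where $0<\eta<1/2$. By (13), the iterates are nondecreasing and $x^k-1\le\frac43(x^{k-1}-1)$. Their limit is stationary, so it is at least $2$.

Hence some $x^k$ lies in $[3/2,5/3]$, where $r_d$ is bounded away from zero, and such an index satisfies $k\ge\log_{4/3}(1/(2\eta))$. With $x^*=2$, the quantity $D$ stays bounded as $\eta\downarrow0$. The best iterate in Proposition 3.2 (a) thus cannot be replaced by the last one.

## 5 Conclusions

For solvable quasi-convex problems with a locally $\nu$-Hölder gradient on the closed orthant, the algorithm (2)–(3) reaches approximate KKT points at the best-iterate rate $\sigma_N^{-\nu/(1+\nu)}$. The exponent is optimal even for convex problems in four variables. For Lipschitz gradients and constant parameters, the bound on the dual residual is asymptotically exact. Without quasi-convexity, accuracy $\varepsilon$ may require $\exp(c/\sqrt\varepsilon)$ steps. We have not determined the best $C_\nu$ for $\nu<1$, and we do not claim that the estimate for $r_c$ alone is optimal.
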